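# A Short Proof of Robust Necessary Optimality Conditions for Nondifferentiable Complex Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we give a short proof of the Karush–Kuhn–Tucker-type theorem of Chen, Al-Homidan, Ansari, Li and Lv for uncertain complex fractional programming at a nondifferentiable point, under their constraint qualification and their assumption that a certain set of directions is empty. The multipliers come from the point of least norm in one convex set, and no transposition theorem is used. We also show by example that the companion conditions for the differentiable case, which use a single constraint scenario, can fail. Assuming that the data and their first derivatives are jointly continuous, we prove corrected Fritz John-type conditions with finitely many scenarios. Under a constraint qualification, these become Karush–Kuhn–Tucker-type conditions.

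**Keywords** Robust necessary optimality conditions · Complex fractional programming · Least-norm point · Constraint qualification

**Mathematics Subject Classification** 90C32 · 90C46 · 90C47

## 1 Introduction

Mathematical programming in complex spaces goes back to Levinson [9]. When the objective contains the square root of a quadratic form, it need not be differentiable where the form vanishes. Mond [12] treated this difficulty in the real case by assuming that a set $Z$ of linearized descent directions is empty. Lai and Huang [8] used a condition of this kind for complex minimax fractional programming.

In 2021, Chen et al. [2] allowed the numerator, the denominator and the constraint to depend on uncertain parameters. Their main result for the nondifferentiable case, [2, Theorem 4.6], provides Karush–Kuhn–Tucker multipliers under a robust constraint qualification and the condition $Z(\zeta_0)=\emptyset$. The proof has three cases. The first applies Mond's transposition theorem [11] in $\mathbb C^{2n}$, the second is analogous, and the third is referred to [8]. A more general approach to cone-constrained minimax problems is to linearize and apply conic duality; see Dolgopolik [6, Theorem 2.2].

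Our purpose is to prove [2, Theorem 4.6] with neither a transposition theorem nor a duality theorem, and with no additional hypothesis. We choose the multipliers so that the residual of the stationarity equation is as short as possible. If this residual were nonzero, its negative would give an element of $Z(\zeta_0)$. The argument covers the three cases together and needs only compactness and the Cauchy–Schwarz inequality.

The companion results [2, Theorems 4.2–4.5] cannot be proved as stated, because one value of the uncertain constraint parameter is not always enough. We give a counterexample and prove versions with finitely many values. These versions require a joint continuity assumption, and a second example shows that it cannot simply be omitted.

The ingredients are classical. Least-norm arguments are a familiar route to Farkas' lemma; see Dax [4]. For the treatment of square-root terms as support functions, see Schechter [14]. The parametric reformulation is due to Dinkelbach [5]. The corrected conditions combine the stationarity rule for a maximum, in the tradition of John [7] and Danskin [3], with the penalty method of McShane [10]; see also [1]. Our contribution is the resulting short proof, together with the corrections.

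Section 2 sets out the problem and three elementary lemmas. Section 3 removes the quotient and the square roots. Section 4 contains the corrected conditions, the examples and the main result, Theorem 4.3. The proof of Theorem 4.3 uses only Lemmas 2.1 and 2.2 and can be read independently of the other results.

## 2 Preliminaries

We regard $\mathbb C^n$ as a real Euclidean space with inner product $x\cdot y=\operatorname{Re}(y^Hx)$ and norm $|x|$. For a positive semidefinite Hermitian matrix $M$, put $|z|_M=(z^HMz)^{1/2}$. Let $Q=\{(z,\bar z):z\in\mathbb C^n\}$. We always write $\zeta=(z,\bar z)$, $\zeta_0=(z_0,\bar z_0)$, and so on.

Let $S=\{\xi\in\mathbb C^p:\operatorname{Re}(K\xi)\ge0\}$ be a polyhedral cone, and let $\kappa_j$ denote the columns of $K^H$. Then $S=\{\xi:\xi\cdot\kappa_j\ge0\ \forall j\}$, so each $\kappa_j$ belongs to the dual cone $S^*=\{\mu:\xi\cdot\mu\ge0\ \forall\xi\in S\}$. For $\xi_0\in S$, set
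$$S(\xi_0)=\{\xi:\xi\cdot\kappa_j\ge0\text{ for every }j\text{ with }\xi_0\cdot\kappa_j=0\}.$$

The robust counterpart of the uncertain complex fractional program in [2] is
$$\min_{\zeta\in F}\ R(\zeta):=\max_{(\eta,\gamma)\in U\times V}\frac{\operatorname{Re}f(\zeta,\eta)+|z|_A}{\operatorname{Re}g(\zeta,\gamma)-|z|_B},\tag{RCFP}$$
where
$$F=\{\zeta\in Q:-h(\zeta,\omega)\in S\ \ \forall\omega\in W\}.$$
Here $A,B\in\mathbb C^{n\times n}$ are positive semidefinite Hermitian matrices, and $U,V,W\subseteq\mathbb C^{2m}$ are nonempty and compact. The functions $f,g$ take values in $\mathbb C$, and $h$ takes values in $\mathbb C^p$. At each $\zeta\in Q$, they are analytic in the first argument and continuous in the second. On $F$, the numerators are nonnegative and the denominators are positive.

A minimizer of (RCFP) is called a *robust optimal solution*. Its value is nonnegative. We denote by $Y(\zeta)$ the set of pairs $(\eta,\gamma)$ attaining $R(\zeta)$.

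For a scalar analytic function $\chi$, define the column vector $D\chi=\overline{\nabla_z\chi}+\nabla_{\bar z}\chi$. Since $\operatorname{Re}[\chi'_\zeta(\zeta)(d,\bar d)]=D\chi(\zeta)\cdot d$, this is the Euclidean gradient of $z\mapsto\operatorname{Re}\chi(z,\bar z)$. Taking $\chi=\mu^Hh(\cdot,\omega)$ gives the real-linear map
$$J(\zeta,\omega)\mu:=\mu^\top\overline{\nabla_zh(\zeta,\omega)}+\mu^H\nabla_{\bar z}h(\zeta,\omega),$$
whose values we also read as columns. Thus
$$(J(\zeta,\omega)\mu)\cdot d=\big(h'_\zeta(\zeta,\omega)(d,\bar d)\big)\cdot\mu.\tag{1}$$

**Lemma 2.1** *A nonempty closed convex set $C\subseteq\mathbb C^n$ has a point $r$ of least norm, and $x\cdot r\ge|r|^2$ for all $x\in C$.*

*Proof* The minimum is attained because closed bounded sets are compact. For $x\in C$ and $0<s\le1$, we have $|r+s(x-r)|^2\ge|r|^2$. Expand, divide by $s$ and let $s\downarrow0$. □

For a positive semidefinite Hermitian matrix $M$ and a given $z_0\in\mathbb C^n$, put
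$$E_M=\{Mu:|u|_M\le1\},\qquad E_M(z_0)=\{a\in E_M:a\cdot z_0=|z_0|_M\},$$
and
$$p_M(d)=\begin{cases}(Mz_0)\cdot d\,/\,|z_0|_M,&|z_0|_M>0,\\ |d|_M,&|z_0|_M=0.\end{cases}$$

**Lemma 2.2** *The sets $E_M$ and $E_M(z_0)$ are nonempty, compact and convex, and $\max_{a\in E_M}a\cdot z=|z|_M$ for all $z$. For every $d$, there is $a\in E_M(z_0)$ with $a\cdot d=p_M(d)$.*

*Proof* On the range of $M$, the function $|\cdot|_M$ is a norm, and $E_M$ is the image of its unit ball under $M$. Hence $E_M$ is compact and convex. The Cauchy–Schwarz inequality gives $(Mu)\cdot z\le|z|_M$ when $|u|_M\le1$. Equality holds for $u=z/|z|_M$, or for $u=0$ if $|z|_M=0$. This proves the first sentence.

If $|z_0|_M>0$, take $a=Mz_0/|z_0|_M$. If $|z_0|_M=0$, then $Mz_0=0$, so $E_M(z_0)=E_M$, and we take $a$ to maximize $a\cdot d$. □

The next lemma is needed only for the corrected conditions.

**Lemma 2.3** *Let $T$ be a nonempty compact metric space. Suppose that $\varphi:\mathbb C^n\times T\to\mathbb R$ and its Euclidean gradient $\nabla\varphi$ in the first variable are continuous. If $z_*$ is a local minimizer of $\Phi=\max_{t\in T}\varphi(\cdot,t)$, then*
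$$\sum_{i=1}^{2n+1}\lambda_i\nabla\varphi(z_*,t_i)=0$$
*for some maximizers $t_i$ of $\varphi(z_*,\cdot)$ and some $\lambda_i\ge0$ with sum $1$.*

*Proof* Let $C$ be the convex hull of the compact set $\{\nabla\varphi(z_*,t):\varphi(z_*,t)=\Phi(z_*)\}$. By Carathéodory's theorem, each point of $C$ is a convex combination of $2n+1$ points of this set. In particular, $C$ is compact. Let $r$ be its point of least norm.

For $s>0$, let $t_s$ maximize $\varphi(z_*-sr,\cdot)$. For small $s$, the mean value theorem gives $s'\in(0,s)$ with
$$0\le\Phi(z_*-sr)-\Phi(z_*)\le\varphi(z_*-sr,t_s)-\varphi(z_*,t_s)=-s\,\nabla\varphi(z_*-s'r,t_s)\cdot r.$$
Along a sequence $s\downarrow0$, the points $t_s$ converge to a maximizer $t$ of $\varphi(z_*,\cdot)$. By Lemma 2.1, $0\ge\nabla\varphi(z_*,t)\cdot r\ge|r|^2$. Hence $0=r\in C$. □

## 3 Nonfractional Reformulation of (RCFP)

In this section, we write the objective as a maximum of smooth functions. For $v\ge0$, let $T=U\times V\times(E_A+vE_B)$. For $t=(\eta,\gamma,e)\in T$, define
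$$\varphi(z,t)=\operatorname{Re}[f(\zeta,\eta)-vg(\zeta,\gamma)]+e\cdot z,\qquad\Phi(z)=\max_{t\in T}\varphi(z,t).$$

**Theorem 3.1** *A point $\zeta_0\in F$ is a robust optimal solution with value $v$ if and only if $\Phi(z_0)=0$ and $\Phi(z)\ge0$ for all $\zeta\in F$. In that case, the set of maximizers of $\varphi(z_0,\cdot)$ is*
$$Y(\zeta_0)\times\big(E_A(z_0)+vE_B(z_0)\big).$$

*Proof* Fix $\zeta\in F$, and write $N/G$ for the quotient in (RCFP). By Lemma 2.2, the maximum of $\varphi$ over $e$ equals $N-vG=G(N/G-v)$, and it is attained exactly on $E_A(z)+vE_B(z)$. Since $G>0$ and $U\times V$ is compact, $\Phi(z)$ and $R(\zeta)-v$ have the same sign. When they vanish, both maxima are attained exactly at the pairs with $N/G=v$. □

**Remark 3.1** This is the equivalence in [2, Theorem 3.1], with the square roots absorbed into the parameter $e$.

## 4 Robust Necessary Optimality Conditions

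Throughout this section, $\zeta_0\in F$ and $v^*=R(\zeta_0)$. We abbreviate
$$c(\eta,\gamma)=Df(\zeta_0,\eta)-v^*Dg(\zeta_0,\gamma),\qquad\Lambda(\omega)=\{\mu\in S^*:h(\zeta_0,\omega)\cdot\mu=0\}.$$
The conditions associated with the square-root terms are
$$u_1^HAu_1\le1,\quad u_2^HBu_2\le1,\quad\operatorname{Re}(z_0^HAu_1)=|z_0|_A,\quad\operatorname{Re}(z_0^HBu_2)=|z_0|_B.\tag{2}$$
By definition, the compact convex set
$$E_0:=E_A(z_0)+v^*E_B(z_0)$$
consists of the vectors $Au_1+v^*Bu_2$ with $u_1,u_2\in\mathbb C^n$ satisfying (2).

We begin with Fritz John-type conditions. The following assumption is used only in Theorems 4.1 and 4.2. It holds automatically when $U,V,W$ are finite.

**(C)** The functions $f,g,h$ and their first derivatives in $\zeta$ are jointly continuous on $Q\times U$, $Q\times V$ and $Q\times W$, respectively.

**Theorem 4.1** *Let $\zeta_0$ be a robust optimal solution, and assume* (C). *Then there exist*

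(i) *finitely many $(\eta_i,\gamma_i)\in Y(\zeta_0)$, weights $\lambda_i>0$ with sum $1$, and $u_1,u_2$ satisfying* (2),

(ii) *distinct $\omega_1,\dots,\omega_l\in W$ and multipliers $\alpha\ge0$, $\mu_j\in\Lambda(\omega_j)$, with $(\alpha,\mu_1,\dots,\mu_l)\ne0$,*

*such that*
$$\alpha\Big\{\sum_i\lambda_ic(\eta_i,\gamma_i)+Au_1+v^*Bu_2\Big\}+\sum_{j=1}^lJ(\zeta_0,\omega_j)\mu_j=0.\tag{3}$$

*Proof* Take $v=v^*$ in Sect. 3, and put
$$\psi(z)=\max\{h(\zeta,\omega)\cdot\mu:\omega\in W,\ \mu\in S^*,\ |\mu|\le1\}.$$
This function is continuous and nonnegative, and it vanishes exactly when $\zeta\in F$. For $\nu=1,2,\dots$, let $z_\nu$ minimize
$$P_\nu(z)=\Phi(z)+|z-z_0|^2+\nu\psi(z)$$
over $|z-z_0|\le1$. Since $P_\nu(z_\nu)\le P_\nu(z_0)=0$, every cluster point $z$ of $(z_\nu)$ satisfies $\psi(z)=0$ and $\Phi(z)+|z-z_0|^2\le0$. Theorem 3.1 gives $z=z_0$. Hence $z_\nu\to z_0$, and $z_\nu$ is a local minimizer of $P_\nu$ for large $\nu$.

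Apply Lemma 2.3 to $P_\nu$, viewed as a maximum over $(t,\omega,\mu)$. Absorb the factors $\nu\lambda_i$ into the vectors $\mu$, and add up the terms having the same $\omega$. We obtain
$$\sum_{i=1}^{2n+1}\lambda_i^\nu\nabla\varphi(z_\nu,t_i^\nu)+2(z_\nu-z_0)+\sum_{j=1}^{l_\nu}J(\zeta_\nu,\omega_j^\nu)\mu_j^\nu=0.\tag{4}$$
Here $t_i^\nu$ maximizes $\varphi(z_\nu,\cdot)$, the $l_\nu\le2n+1$ points $\omega_j^\nu$ are distinct, and $\mu_j^\nu\in S^*$. Moreover, $h(\zeta_\nu,\omega_j^\nu)\cdot\mu_j^\nu\ge0$, because $\psi(z_\nu)\ge0$.

Multiply (4) by $\alpha_\nu=(1+\sum_j|\mu_j^\nu|)^{-1}$. Pass to a subsequence along which $l_\nu=l$ is constant and
$$(\alpha_\nu,\ \alpha_\nu\mu_j^\nu,\ \omega_j^\nu,\ \lambda_i^\nu,\ t_i^\nu)\to(\alpha,\ \mu_j,\ \omega_j,\ \lambda_i,\ (\eta_i,\gamma_i,e_i)).$$
Then $\alpha+\sum_j|\mu_j|=1$ and $h(\zeta_0,\omega_j)\cdot\mu_j\ge0$. Feasibility gives the reverse inequality, so $\mu_j\in\Lambda(\omega_j)$. Each $(\eta_i,\gamma_i,e_i)$ maximizes $\varphi(z_0,\cdot)$. By Theorem 3.1, $(\eta_i,\gamma_i)\in Y(\zeta_0)$ and $\sum_i\lambda_ie_i\in E_0$. After zero weights are discarded, the limit equation is (3).

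It remains to make the $\omega_j$ distinct. They already are if $W$ is finite. If $W$ is infinite, add up the terms with equal $\omega_j$. This finishes the proof unless $\alpha$ and all the resulting sums are zero. In that event, $S^*$ contains both $\mu$ and $-\mu$ for some $\mu\ne0$, and feasibility gives $\mathbb R\mu\subseteq\Lambda(\omega)$ for all $\omega\in W$. Choose any $2n+1$ distinct points $\omega_j\in W$. There is a nontrivial real relation $\sum_js_jJ(\zeta_0,\omega_j)\mu=0$ in $\mathbb C^n$, so we may take $\alpha=0$ and $\mu_j=s_j\mu$. □

**Definition 4.1** The *robust constraint qualification* (RCQ) holds at $\zeta_0$ if $J(\zeta_0,\omega)\mu\ne0$ for all $\omega\in W$ and all $\mu\in S^*\setminus\{0\}$.

**Remark 4.1** By (1), the condition in [2, Definition 4.1] reads $(J(\zeta_0,\omega)\mu)\cdot(z-z_0)\ne0$, $z\ne z_0$. If this is required for some $z$, it is Definition 4.1, which is the form used in the proofs of [2]. If it is required for every $z\ne z_0$, it can hold only when $S^*=\{0\}$, since a real-linear functional on $\mathbb C^n$ has a nonzero kernel. Either reading implies Definition 4.1.

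We call $\omega\in W$ *active* if $\Lambda(\omega)\ne\{0\}$.

**Theorem 4.2** *Let $\zeta_0$ be a robust optimal solution, and assume* (C).

(a) *Suppose that, for distinct $\omega_j\in W$ and $\mu_j\in\Lambda(\omega_j)$, a finite sum $\sum_jJ(\zeta_0,\omega_j)\mu_j$ vanishes only when all $\mu_j$ do. Then Theorem 4.1 holds with $\alpha=1$.*

(b) *Suppose that RCQ holds and at most one $\omega$ is active. Then Theorem 4.1 holds with $\alpha=1$ and $l=1$.*

*Proof* In (a), the hypothesis excludes $\alpha=0$, so we divide (3) by $\alpha$. In (b), at most one $\mu_j$ can be nonzero, so RCQ implies the hypothesis of (a). □

**Remark 4.2** If $|z_0|_A>0$ and $|z_0|_B>0$, the Cauchy–Schwarz inequality forces equality in the two inequalities of (2). Theorem 4.2(b) then has the conclusion of [2, Theorem 4.5], and needs no assumption about a base of $S^*$.

The next two examples explain the differences between these statements and those of [2]. In both, $n=m=p=1$, $z=x+iy$ and $S=\{\xi:\operatorname{Re}\xi\ge0\}$. Thus $S^*=\mathbb R_+$, which has the compact base $\{1\}$. Note that $x$ and $y$ are linear functions of $(z,\bar z)$.

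**Example 4.1** (One scenario is not enough) Let $A=B=1$, $U=V=\{0\}$ and $W=\{(s,s):s=\pm1\}$, and put
$$f=(z\bar z)^2,\qquad g=1+z\bar z,\qquad h=1-x+sy.$$
Then $F=\{\zeta:x\ge1+|y|\}$ and
$$R(\zeta)=\frac{|z|^4+|z|}{1+|z|^2-|z|}=|z|^2+|z|.$$
So $z_0=1$ is optimal, $v^*=2$ and $|z_0|_A=|z_0|_B=1$. Both scenarios are active. Since $J(\zeta_0,\omega)\mu=(-1+is)\mu$ for $\mu\ge0$, RCQ holds. All the hypotheses of [2, Theorems 4.2–4.5] are therefore satisfied, with RCQ understood as in Definition 4.1.

Here $c=4-2\cdot2=0$, and (2) forces $u_1=u_2=1$. With one scenario, (3) becomes
$$3\alpha+(-1+is)\mu=0,\qquad\alpha,\mu\ge0.$$
The imaginary part gives $\mu=0$, and then $\alpha=0$. Hence the conclusions of those four theorems fail. With both scenarios, (3) holds for $\alpha=1$ and $\mu_1=\mu_2=3/2$.

**Remark 4.3** The faulty step in [2] is the assertion that a maximum of differentiable functions is differentiable; see formulas (10) and (18) there. The statement of [2, Theorem 4.1] is unaffected, since it allows the objective multiplier and the vector $\widehat\mu$ to vanish together; see [2, Remark 4.1(b)].

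**Example 4.2** (Assumption (C) cannot be omitted) Let $A=B=0$, $V=W=\{0\}$, $g=1$, $h=-1-x$ and $U=\{(t,t):0\le t\le1\}$. Identifying $(t,t)$ with $t$, put
$$f(\zeta,0)=4+x,\qquad f(\zeta,t)=4+x-\frac{4xt^2}{t^2+x^2}-t^2\quad(t\ne0).$$
At each point of $Q$, this function is analytic in $\zeta$ and continuous in $t$. It is nonnegative on $F=\{\zeta:x\ge-1\}$, since the fraction has modulus at most $2$.

For $x\ge0$, we have $f(\zeta,0)\ge4$. For $-1\le x<0$, we have $f(\zeta,|x|)=4+|x|-x^2\ge4$. At $z_0=0$, we have $f(\zeta_0,t)=4-t^2$. Thus $\zeta_0$ is optimal, and its only worst-case parameter is $t=0$, where $c=1$. The constraint is inactive, so all $\mu_j$ vanish, and (3) forces $\alpha=0$.

We now come to the main result, for which (C) is not assumed. Fix any $\widehat\omega\in W$, any finitely many $(\widehat\eta_i,\widehat\gamma_i)\in Y(\zeta_0)$, and any weights $\hat\lambda_i>0$ with sum $1$. In particular, these may be the data fixed before [2, Theorem 4.6]. Put
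$$\hat c=\sum_i\hat\lambda_ic(\widehat\eta_i,\widehat\gamma_i),\qquad J=J(\zeta_0,\widehat\omega),\qquad\Lambda=\Lambda(\widehat\omega),$$
$$q(d)=\begin{cases}\big(|d|_A^2+(v^*)^2|d|_B^2\big)^{1/2},&|z_0|_A=|z_0|_B=0,\\ p_A(d)+v^*p_B(d),&\text{otherwise},\end{cases}$$
and
$$Z(\zeta_0)=\big\{(d,\bar d)\in Q:\ -h'_\zeta(\zeta_0,\widehat\omega)(d,\bar d)\in S(-h(\zeta_0,\widehat\omega)),\ \ \hat c\cdot d+q(d)<0\big\}.$$
When $|z_0|_A=0$ or $|z_0|_B=0$, this is exactly the set defined by conditions (c1)–(c3) in [2]. The only property of $q$ that we use is the evident inequality $q\le p_A+v^*p_B$.

**Theorem 4.3** *Let $\zeta_0\in F$. Assume that RCQ holds at $\zeta_0$ and that $Z(\zeta_0)=\emptyset$. Then there exist $\widehat\mu\in S^*$ and $u_1,u_2\in\mathbb C^n$ satisfying* (2) *such that*
$$\hat c+Au_1+v^*Bu_2+J\widehat\mu=0,\qquad h(\zeta_0,\widehat\omega)\cdot\widehat\mu=0.\tag{5}$$

*Proof* We must show that $0$ belongs to the convex set
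$$C=\hat c+E_0+J\Lambda.$$
By RCQ and the compactness of $\{\mu\in\Lambda:|\mu|=1\}$, there is $\delta>0$ with $|J\mu|\ge\delta|\mu|$ on the closed cone $\Lambda$. Hence $J\Lambda$ is closed. Since $E_0$ is compact, $C$ is closed. Let $r$ be its point of least norm, and put $d=-r$. By Lemma 2.1,
$$x\cdot d\le r\cdot d=-|r|^2\qquad\forall x\in C.\tag{6}$$

If $h(\zeta_0,\widehat\omega)\cdot\kappa_j=0$, then $\kappa_j\in\Lambda$, so $r+J\kappa_j\in C$. Thus (6) gives $(J\kappa_j)\cdot d\le0$ for every such $j$. By (1), this says that
$$-h'_\zeta(\zeta_0,\widehat\omega)(d,\bar d)\in S(-h(\zeta_0,\widehat\omega)).$$

By Lemma 2.2, there is $e\in E_0$ with $e\cdot d=p_A(d)+v^*p_B(d)$. Since $\hat c+e\in C$, (6) also gives
$$\hat c\cdot d+q(d)\le(\hat c+e)\cdot d\le-|r|^2.$$
If $r\ne0$, the last two displays put $(d,\bar d)$ in $Z(\zeta_0)$, which is empty. Hence $r=0$. □

**Remark 4.4** Relations (2) and (5) are relations (29)–(32) of [2]. Theorem 4.3 therefore contains all three cases of [2, Theorem 4.6], and a single pair $(\widehat\eta_1,\widehat\gamma_1)$ gives [2, Corollary 4.1]. Optimality of $\zeta_0$ is not needed.

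Conditions (c1)–(c3) do not cover the case in which both quadratic forms are positive at $z_0$. Our definition extends $Z(\zeta_0)$ to that case, and the proof applies unchanged. Declaring the set empty by default in that case would make the statement false, by Example 4.1.

**Remark 4.5** RCQ was used only to see that $J\Lambda$ is closed. It can be deleted from Theorem 4.3 by using the standard facts that duals and linear images of polyhedral cones are polyhedral, and hence closed [13, Sect. 19]. Under the hypotheses of [2], the proof above needs neither fact.

## 5 Conclusions

Under the original hypotheses, the robust Karush–Kuhn–Tucker-type theorem of [2] for nondifferentiable points follows from one least-norm inequality. The single-scenario conditions in [2, Theorems 4.2–4.5] fail in general. Under the joint continuity assumption (C), Fritz John-type conditions with finitely many scenarios hold at every robust optimal solution, whether or not the square roots are differentiable there. Under either qualification in Theorem 4.2, the objective multiplier can be taken to be one. It would be useful to reexamine, in this light, duality results that rely on a single constraint scenario.

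## References

1. Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. J. Optim. Theory Appl. **114**, 287–343 (2002)
2. Chen, J., Al-Homidan, S., Ansari, Q.H., Li, J., Lv, Y.: Robust necessary optimality conditions for nondifferentiable complex fractional programming with uncertain data. J. Optim. Theory Appl. **189**, 221–243 (2021)
3. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
4. Dax, A.: An elementary proof of Farkas' lemma. SIAM Rev. **39**, 503–507 (1997)
5. Dinkelbach, W.: On nonlinear fractional programming. Manage. Sci. **13**, 492–498 (1967)
6. Dolgopolik, M.V.: A unified study of necessary and sufficient optimality conditions for minimax and Chebyshev problems with cone constraints. arXiv:2003.01759 (2020)
7. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
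8. Lai, H.C., Huang, T.Y.: Optimality conditions for nondifferentiable minimax fractional programming with complex variables. J. Math. Anal. Appl. **359**, 229–239 (2009)
9. Levinson, N.: Linear programming in complex space. J. Math. Anal. Appl. **14**, 44–62 (1966)
10. McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly **80**, 922–925 (1973)
11. Mond, B.: An extension of the transposition theorems of Farkas and Eisenberg. J. Math. Anal. Appl. **32**, 559–566 (1970)
12. Mond, B.: A class of nondifferentiable mathematical programming problems. J. Math. Anal. Appl. **46**, 169–174 (1974)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Schechter, M.: More on subgradient duality. J. Math. Anal. Appl. **71**, 251–262 (1979)
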